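# The Price of a Sparse Model in Exponential Families: Condition Numbers and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L_1$ regularization learns an $s$-sparse exponential family at a fast rate, but its output need not be sparse. Kakade, Shamir, Sridharan and Tewari reduce the output to $2s$ features, and in doing so multiply their risk bound by the condition number $K$ of the Fisher matrix. We prove that no polynomial time procedure avoids this factor unless NP = RP, although exhaustive search avoids it entirely. With $Cs$ features, for any fixed integer $C\ge2$, the optimal factor is $\Theta(1+K/C)$. Under an average case hypothesis, the same exponents hold in correctly specified linear regression. Our construction also proves the Axiotis–Sviridenko conjecture on sparse least squares from NP-hardness alone.

## 1 Introduction

In high dimensional estimation, one often wants a model that both predicts well and uses few features. Kakade, Shamir, Sridharan and Tewari [11] studied these two goals for general exponential families, without assuming that the data come from the family. Let $s$ be the sparsity of the best parameter, $\lambda$ the noise level (typically of order $\sqrt{\log p/n}$), and $\kappa_{\min},\kappa_{\max}$ the restricted eigenvalue constants of the Fisher matrix. They bound the risk of $L_1$ regularization by $O(s\lambda^2/\kappa_{\min}^2)$. By thresholding and refitting, they then obtain a model with at most $2s$ features and risk

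$$O\left(K\cdot\frac{s\lambda^2}{\kappa_{\min}^2}\right),\qquad K=\frac{\kappa_{\max}^2}{\kappa_{\min}^2}.\tag{1}$$

The factor $K$ enters their proof when Euclidean error is converted back to Fisher risk. It has no statistical cause, since exhaustive search returns $s$ features without paying it. One might therefore hope to remove it with a better second stage, or by allowing $10s$ features. This work shows that neither is possible, and determines what each additional feature buys.

**Our Contributions and Related Work.** Our main result is that, unless NP = RP, the best risk that can be guaranteed in polynomial time with $Cs$ features is

$$\Theta\left(\Big(1+\frac KC\Big)\frac{s\lambda^2}{\kappa_{\min}^2}\right)\tag{2}$$

for fixed $C\ge2$ and $K\ge 2$, with universal constants. In particular, (1) is optimal. We prove this for both forms of the guarantee in [11]: the deterministic one, and the one for sub-Gaussian samples, including its factor $\log p$. The upper bound is a short application of Maurey's sampling argument [15, 18]. The new part is the lower bound.

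The closest statistical result is that of Zhang, Wainwright and Jordan [19]. Assuming NP $\not\subset$ P/poly, they state a lower bound for Gaussian regression that matches the thresholded Lasso up to a factor $s^{\epsilon}$. It concerns outputs with at most $s$ features, so it does not apply to a procedure that uses $2s$. Foster, Karloff and Thaler [7], strengthening [14], allow many more features, but give no tradeoff in terms of eigenvalues. Gupte, Vafa and Vaikuntanathan [8] relate the role of the restricted eigenvalue to lattice problems.

Our second result concerns optimization. Axiotis and Sviridenko [1] showed that $O(Ks)$ features suffice to match the best $s$-sparse objective value, and conjectured that the exponent of $K$ cannot be lowered in polynomial time. Lin, Mirrokni and Woodruff [13] recently ruled out $O(K^{1-\epsilon}s)$ features under a form of the Small-Set Expansion Hypothesis. We rule out $\lfloor K/600\rfloor s$ features assuming only NP $\ne$ RP, even when $K$ bounds the condition number of the whole matrix.

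These reductions start from smooth label cover [10, 9]. The ideas of encoding its constraints as a subspace, and of decoding large coefficients using smoothness, come from Guruswami, Raghavendra, Saket and Wu [9] and Briët, Regev and Saket [4]. We use an affine space of biased functions with a fixed mean. For this space, soundness holds whatever the sizes of the coefficients.

Our last result shows that misspecification is not the source of the difficulty. In linear regression with independent Gaussian noise, the term $K/C$ in (2) remains necessary, up to a factor $s^\epsilon$, when $K$ and $C$ are powers of $s$. Here we assume the hardness of sparse PCA with a negative spike. Buhai, Ding and Tiegel [5] and Kelner, Koehler, Meka and Rohatgi [12], building on [3], used that assumption to show that regression needs about $s^2$ samples. Their bounds do not distinguish sparse outputs from dense ones, whereas ours measures the additional cost of sparsity.

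## 2 The Setting

We adopt the framework of [11]. Samples $t\in\mathbb R^p$ are drawn independently from an arbitrary distribution $D$, and are modelled by

$$P(t|\theta)=h_t\exp\{\langle\theta,t\rangle-\log Z(\theta)\}.$$

Write $T$ and $\hat T$ for the true and empirical means of $t$, and $\mathcal L$ and $\hat{\mathcal L}$ for the true and empirical log losses. The minimizer $\theta^\star$ of $\mathcal L$ is an interior point of the parameter space, with support $S$ of size $s$. Let $\mathcal F=\nabla^2\log Z(\theta^\star)$ and $\|\delta\|_{\mathcal F}^2=\delta^\top\mathcal F\delta$. The *Fisher risk* of $\theta$ is $\|\theta-\theta^\star\|_{\mathcal F}^2$.

**Assumption 2.1.** (Restricted Fisher Eigenvalues [11], after [2]) Let $\mathcal V=\{\delta:\|\delta_{S^c}\|_1\le3\|\delta_S\|_1\}$. Then $\|\delta\|_{\mathcal F}\ge\kappa_{\min}\|\delta_S\|_2$ for all $\delta\in\mathcal V$, and $\|\delta\|_{\mathcal F}\le\kappa_{\max}\|\delta\|_2$ for all $\delta$ supported on $S$.

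Let $\alpha$ be such that, under $P(\cdot|\theta^\star)$, the $j$-th standardized moments (or cumulants) of $\langle\delta,t\rangle$ are at most $\frac12j!\,\alpha^{j-2}$ in absolute value, for all $j\ge3$ and $\delta\in\mathcal V$. By [11, Theorem 3.4], if $\theta-\theta^\star\in\mathcal V$, then

$$\mathcal L(\theta)-\mathcal L(\theta^\star)\le\frac1{65\alpha^2}\quad\Longrightarrow\quad\frac14\|\theta-\theta^\star\|_{\mathcal F}^2\le\mathcal L(\theta)-\mathcal L(\theta^\star).\tag{3}$$

The noise level $\lambda$ is required to satisfy

$$\|\hat T-T\|_\infty\le\lambda/2\qquad\text{and}\qquad100\,\alpha^2\|\theta^\star\|_1\lambda\le1.\tag{4}$$

Our lower bounds use only the *Gaussian families* $P(\cdot|\theta)=N(\mathcal F\theta,\mathcal F)$, with $\mathcal F$ given to the procedure. For these, $T=\mathcal F\theta^\star$ and the excess log loss is half the Fisher risk. Also $\alpha=0$, so every "burn in" condition of [11] holds automatically.

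A procedure, possibly randomized, *achieves risk $\rho$ with $k$ features* if, with probability at least $2/3$, its output is $k$-sparse and has Fisher risk at most $\rho$. Procedures are told $s$, the noise level and the eigenvalue constants. Proofs are deferred to the appendix.

## 3 Trading Features for Risk

Let $\hat\theta$ minimize $\Phi(\theta)=\hat{\mathcal L}(\theta)+\lambda\|\theta\|_1$, and fix $k>s$. Let $H$ index the $s$ largest coordinates of $\hat\theta$ in absolute value, and put $r=\hat\theta_{H^c}$. Draw indices $i_1,\dots,i_{k-s}$ independently with probabilities $|r_i|/\|r\|_1$, and return the $k$-sparse vector

$$\tilde\theta=\hat\theta_H+\frac{\|r\|_1}{k-s}\sum_{l=1}^{k-s}\operatorname{sign}(r_{i_l})\,e_{i_l}.$$

If $r=0$, return $\hat\theta$.

**Proposition 3.1.** (Upper Bounds) Suppose that Assumption 2.1 and (4) hold, and let $\nu^2=\max_i\mathcal F_{ii}$.

1. Any minimizer of $\Phi$ among $s$-sparse vectors has Fisher risk at most $36s\lambda^2/\kappa_{\min}^2$.
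2. In expectation over the sampled indices,
$$\mathbb E\|\tilde\theta-\theta^\star\|_{\mathcal F}^2\le\frac{36s\lambda^2}{\kappa_{\min}^2}\left(1+\frac{9s}{k-s}\cdot\frac{\nu^2}{\kappa_{\min}^2}\right).$$

In a Gaussian family, $\hat\theta$ is computed by convex quadratic programming. Coordinates with $\mathcal F_{ii}>\kappa_{\max}^2$ lie outside $S$ and can be deleted in advance, so we may take $\nu\le\kappa_{\max}$. This gives the upper bound in (2).

## 4 Hardness of Approximate Model Selection

By rescaling $t$, we normalize $\kappa_{\max}=1$ and write $\kappa=\kappa_{\min}$. Thus $K=\kappa^{-2}$.

### 4.1 Deterministic Guarantees

Our first theorem shows that [11, Theorem 4.5] is optimal, even if its restricted eigenvalue assumption is strengthened to a bound on the entire spectrum.

**Theorem 4.1.** (Price of Sparsity) Fix an integer $C\ge1$ and a rational $\kappa^2\in(0,\frac12]$. Suppose that a polynomial time procedure, given $(\mathcal F,\hat T,s,\lambda)$, achieves risk

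$$\frac1{1200}\cdot\frac{s\lambda^2}{C\kappa^4}$$

with $Cs$ features whenever $\kappa^2I\preceq\mathcal F\preceq I$, $\theta^\star$ has $s$ nonzero coordinates, and $\|\hat T-\mathcal F\theta^\star\|_\infty\le\lambda/2$. Then NP = RP.

The main step is a geometric statement. Let $\mathbf 1$ be the all ones vector, and $\mathbf 1_S$ the indicator of $S$.

**Lemma 4.2.** (Gap) Fix an integer $C\ge1$ and let $q=12C$. Given a rational orthogonal projection $\Pi$ on $\mathbb R^{qs}$ with $\Pi\mathbf 1=\mathbf 1$, it is NP-hard to distinguish between the following cases.

- YES: $\Pi\mathbf 1_S=\frac1q\mathbf 1$ for some set $S$ of size $s$.
- NO: $\|\Pi\theta-\frac1q\mathbf 1\|_2^2\ge\frac{s}{144C}$ for every $Cs$-sparse $\theta$.

The zero vector has error $s/(12C)$. So even when $s$ features fit perfectly, it is hard to use $Cs$ features to improve on the empty model by more than a factor of $12$.

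The lemma also applies directly to sparse least squares.

**Corollary 4.3.** Fix integers $C\ge1$ and $K\ge600C$. Unless NP = RP, no polynomial time procedure, given $(A,b,s)$ with $A^\top A$ of condition number at most $K$, finds with probability $2/3$ a $Cs$-sparse $x$ such that

$$\|Ax-b\|_2^2\le\frac K{600C}\min_{\|z\|_0\le s}\|Az-b\|_2^2+1.$$

Restricted condition numbers never exceed the full one. Taking $C=\lfloor K/600\rfloor$ therefore proves the conjecture of [1], assuming NP $\ne$ RP.

### 4.2 Random Samples

In Theorem 4.1, the measurement error is adversarial. We next show that independent, bounded noise is just as costly, so [11, Corollary 4.6] is also optimal. As in [11], $D$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{x(t_i-T_i)}\le e^{\sigma^2x^2/2}$ for all $i$ and all real $x$.

**Theorem 4.4.** (Random Samples) Fix $C$ and $\kappa$ as in Theorem 4.1, a rational $\sigma>0$, and a polynomial time computable sample size $n=n(p)$ with $\log p\le n\le p^{O(1)}$. Consider Gaussian families with $\mathcal F\succeq\kappa^2I$, $\mathcal F_{SS}\preceq I$ and $\max_i\mathcal F_{ii}\le1$, and $\sigma$-sub-Gaussian distributions $D$ with independent coordinates. Suppose that a polynomial time procedure, given $\mathcal F$ and $n$ samples, achieves risk

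$$\frac1{1200}\cdot\frac{\sigma^2s\log p}{C\kappa^4\,n}$$

with $Cs$ features on all such instances. Then NP = RP.

Combining the upper and lower bounds gives the full tradeoff.

**Corollary 4.5.** Fix an integer $C\ge2$ and a rational $\kappa^2\in(0,\frac12]$, and assume NP $\ne$ RP. Over Gaussian families satisfying Assumption 2.1 and (4), the best multiple of $s\lambda^2$ achievable as risk with $Cs$ features is

$$\Theta\Big(\frac1{\kappa^2}+\frac1{C\kappa^4}\Big)\ \text{ in polynomial time,}\qquad\Theta\Big(\frac1{\kappa^2}\Big)\ \text{ in unlimited time.}$$

The same holds for $\sigma$-sub-Gaussian samples, with $\sigma^2\log p/n$ in place of $\lambda^2$.

### 4.3 Correctly Specified Regression

The distribution used for Theorem 4.4 lies outside the model, as [11] permits. We now consider

$$y=X\theta^\star+w,\qquad w\sim N(0,I_n),$$

with a fixed design $X\in\mathbb R^{n\times p}$ and $\mathcal F=X^\top X/n$. Call $X$ *$(s,\kappa)$-regular* if

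- $\|\delta\|_{\mathcal F}\le\|\delta\|_2$ for every $2s$-sparse $\delta$, and
- $\|\delta\|_{\mathcal F}\ge\kappa\|\delta\|_2$ whenever $\|\delta\|_1\le4\sqrt s\,\|\delta\|_2$.

Such a design satisfies Assumption 2.1 on every support of size $s$. Proposition 3.1, with $\hat T=X^\top y/n$, gives risk $O\big(s^2\log p/(k\kappa^4n)\big)$ for $2s\le k\le s/\kappa^2$.

The matching lower bound uses a special case of [5, Assumption 1.4], for which [5] gives low degree and statistical query evidence. In this subsection we use the customary model with real arithmetic and Gaussian sampling.

**Assumption 4.6.** (Negative Spike) Let $p=s^2$, let $u\in\{0,\pm1\}^p$ be uniform among vectors with $s$ nonzero entries, and put $\bar u=(-1,u)$. For every $\xi>0$, no polynomial time test using $s^{2-\xi}$ samples distinguishes, with error $o(1)$, between the *null* law $N(0,I_{p+1})$ and the *planted* law $N\big(0,I_{p+1}-\frac1{s+2}\bar u\bar u^\top\big)$. The same hidden $u$ is used for all samples.

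**Theorem 4.7.** (Gaussian Noise) Fix $0<h<g\le\frac12$ and $\epsilon>0$. Put $\kappa^2=s^{-g}$, $k=\lceil s^{1+h}\rceil$ and $p=s^2$. Under Assumption 4.6, there is a sample size $n=\Theta(s^{7/4})$ at which no polynomial time procedure achieves risk

$$s^{-\epsilon}\cdot\frac{s^2}{k\,\kappa^4\,n}$$

with $k$ features for all large $s$, all $(s,\kappa)$-regular $X$ and all $s$-sparse $\theta^\star$.

Since $h$ and $\epsilon$ can be arbitrarily small, the power $\kappa^{-4}$ is necessary for $2s$ features in this model too. The hard design has two blocks of rows. One supplies the restricted eigenvalue while hiding coefficients of size nearly $1/(\kappa^2\sqrt n)$. The other has a response that $k$ columns can fit only when the spike is present.

## 5 Appendix

### 5.1 Proofs for Section 3

*Proof* (of Proposition 3.1). We first repeat the argument of [11, Theorem 4.2], which applies to any $\theta$ with $\Phi(\theta)\le\Phi(\theta^\star)$. Put $\Delta=\theta-\theta^\star$. By (4),

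$$0\le\mathcal L(\theta)-\mathcal L(\theta^\star)\le\frac\lambda2\|\Delta\|_1+\lambda\|\theta^\star\|_1-\lambda\|\theta\|_1.$$

The right side is at most $\frac{3\lambda}2\|\Delta_S\|_1-\frac\lambda2\|\Delta_{S^c}\|_1$, so $\Delta\in\mathcal V$. It is also at most $\frac{3\lambda}2\|\theta^\star\|_1\le1/(65\alpha^2)$. Hence (3) and Assumption 2.1 give

$$\frac14\|\Delta\|_{\mathcal F}^2\le\frac{3\lambda}2\|\Delta_S\|_1\le\frac{3\lambda\sqrt s}{2\kappa_{\min}}\|\Delta\|_{\mathcal F}.$$

Thus $\|\Delta\|_{\mathcal F}\le6\lambda\sqrt s/\kappa_{\min}$ and $\|\theta_{S^c}\|_1\le3\|\Delta_S\|_1\le18s\lambda/\kappa_{\min}^2$. The first claim follows because $\theta^\star$ is $s$-sparse.

For the second, the choice of $H$ gives $\|r\|_1\le\|\hat\theta_{S^c}\|_1\le18s\lambda/\kappa_{\min}^2$. The sampled terms are independent and $\mathbb E\tilde\theta=\hat\theta$, so

$$\mathbb E\|\tilde\theta-\theta^\star\|_{\mathcal F}^2\le\|\hat\theta-\theta^\star\|_{\mathcal F}^2+\frac{\nu^2\|r\|_1^2}{k-s}.$$

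Substituting the two bounds gives the claim. ∎

### 5.2 Proofs for Section 4

#### 5.2.1 Proof of Lemma 4.2

A label cover instance consists of a regular graph $(U,E)$ and, for each edge $e=\{u,v\}$, two maps $\pi_{eu},\pi_{ev}:[R]\to[R']$. A labeling $\ell:U\to[R]$ satisfies $e$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$.

**Theorem 5.1.** (Smooth Label Cover [9]; see also [4]) For every $\zeta>0$ there is an integer $d=d(\zeta)$ with the following property. For every $\gamma>0$ there are constants $R,R'$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where every labeling satisfies less than a $\zeta$ fraction. This holds for instances in which:

1. every preimage $\pi_{ev}^{-1}(j)$ has at most $d$ elements;
2. for every vertex $v$ and labels $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.

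We choose the constants in the order

$$\tau=\frac1{40q},\qquad\zeta=\frac{\tau^4}{160},\qquad d=d(\zeta),\qquad\gamma=\frac1{10}\Big(\frac{\tau^2}{16d^2}\Big)^2.$$

**Construction.** Call a collection $c=(c_v)_{v\in U}$ of vectors in $\mathbb R^R$ *consistent* if, for every edge $e=\{u,v\}$ and every $j\in[R']$,

$$\sum_{i\in\pi_{eu}^{-1}(j)}c_{u,i}=\sum_{i\in\pi_{ev}^{-1}(j)}c_{v,i}.\tag{5}$$

Our coordinates are the pairs $(v,x)\in U\times[q]^R$. There are $p=|U|q^R$ of them, and we set $s=p/q$. Define

$$f_c(v,x)=\frac1q+\sum_{i=1}^Rc_{v,i}\Big(\mathbf 1[x_i=1]-\frac1q\Big).$$

The vectors $f_c$ with $c$ consistent form an affine space $\mathcal A=\frac1q\mathbf 1+\mathcal W$. Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$. It is rational and computable in polynomial time. Each summand above has mean zero over $x$, so $\Pi\mathbf 1=\mathbf 1$. Therefore $\|\Pi\theta-\frac1q\mathbf 1\|_2$ is the distance from $\theta$ to $\mathcal A$.

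**Completeness.** If $\ell$ satisfies every edge, then $c_v=e_{\ell(v)}$ is consistent. In this case $f_c(v,x)=\mathbf 1[x_{\ell(v)}=1]$, which is the indicator of a set of size $s$.

**Soundness.** Suppose that every labeling satisfies less than a $\zeta$ fraction of the edges, and fix a consistent $c$. Call $v$ *peaked* if $\|c_v\|_\infty>\tau\|c_v\|_2$, and *flat* otherwise.

We claim that more than $2/5$ of the vertices are flat. Suppose not. By regularity, at least $1/5$ of the edges then have two peaked endpoints. For peaked $v$, let

$$A_v=\Big\{i:|c_{v,i}|\ge\frac\tau2\|c_v\|_2\Big\},\qquad H_v=\Big\{i:|c_{v,i}|\ge\frac\tau{4d}\|c_v\|_2\Big\}.$$

Then $1\le|A_v|\le4/\tau^2$ and $|H_v|\le16d^2/\tau^2$. The map $\pi_{ev}$ fails to be injective on $H_v$ for at most a fraction $\gamma|H_v|^2/2\le1/20$ of the edges at $v$. Discarding these edges, over all peaked $v$, removes at most $|E|/10$ edges. So at least $|E|/10$ edges have two peaked endpoints and injectivity at both.

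Take such an edge $e=\{u,v\}$, named so that $\|c_u\|_2\ge\|c_v\|_2$. Let $i$ maximize $|c_{u,i}|$, so that $i\in A_u$, and put $j=\pi_{eu}(i)$. The other labels in $\pi_{eu}^{-1}(j)$ lie outside $H_u$, and there are fewer than $d$ of them. Hence the left side of (5) has absolute value greater than

$$\frac{3\tau}4\|c_u\|_2\ge\frac{3\tau}4\|c_v\|_2.$$

On the right side of (5), the labels outside $H_v$ contribute at most $\frac\tau4\|c_v\|_2$ in absolute value, and at most one label belongs to $H_v$. There must therefore be a label $i'\in A_v$ with $\pi_{ev}(i')=j$.

Now label each peaked $v$ independently and uniformly from $A_v$, and label flat vertices arbitrarily. Each edge just considered is satisfied with probability at least $\tau^4/16$. The expected fraction of satisfied edges is at least $\tau^4/160=\zeta$. This contradiction proves the claim.

Next let $v$ be flat, and let $x$ be uniform on $[q]^R$. We show that

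$$\Pr_x\big[f_c(v,x)\ge1/q\big]\ge9/20.\tag{6}$$

This is immediate if $c_v=0$. Otherwise, $f_c(v,x)-1/q$ is a sum of independent centered variables. Its variance is $\sigma_0^2\|c_v\|_2^2$, where $\sigma_0^2=\frac1q(1-\frac1q)\ge\frac1{2q}$. The third absolute moments of the summands total at most $\sigma_0^2\|c_v\|_\infty\|c_v\|_2^2$. By the Berry–Esseen theorem, whose constant is less than $1$, its distribution function is within $\tau/\sigma_0\le1/20$ of that of a centered Gaussian. This proves (6).

Thus every point of $\mathcal A$ has at least $\frac25\cdot\frac9{20}\,p\ge p/6$ coordinates that are at least $1/q$. A vector with at most $Cs=p/12$ nonzero entries vanishes on at least $p/12$ of them. Its squared distance from $\mathcal A$ is therefore at least $p/(12q^2)=s/(144C)$. ∎

#### 5.2.2 Proofs of Theorem 4.1 and Corollary 4.3

Given an instance of Lemma 4.2, call $\theta$ a *certificate* if it is $Cs$-sparse and $\|\Pi\theta-\frac1q\mathbf 1\|_2^2<s/(144C)$. Certificates can be checked in polynomial time, and NO instances have none. To conclude NP = RP, it therefore suffices to find one with probability at least $1/2$ on YES instances. We always stop the assumed procedure at its polynomial time bound, so its behavior on NO instances is irrelevant.

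*Proof* (of Theorem 4.1). Run the procedure on

$$\mathcal F=\kappa^2I+(1-\kappa^2)\Pi,\qquad\hat T=\frac{1-\kappa^2}q\,\mathbf 1,\qquad\lambda=2\kappa^2.$$

We have $\kappa^2I\preceq\mathcal F\preceq I$. In the YES case, take $\theta^\star=\mathbf 1_S$. Then $\mathcal F\theta^\star-\hat T=\kappa^2\mathbf 1_S$, whose $L_\infty$ norm is $\lambda/2$. Since $\mathcal F\succeq\Pi/2$, with probability at least $2/3$ the output $\tilde\theta$ is $Cs$-sparse and satisfies

$$\Big\|\Pi\tilde\theta-\frac1q\mathbf 1\Big\|_2^2\le2\|\tilde\theta-\theta^\star\|_{\mathcal F}^2\le\frac{2s\lambda^2}{1200\,C\kappa^4}=\frac s{150C}.$$

So it is a certificate. ∎

*Proof* (of Corollary 4.3). We may assume $s\ge300C$, since smaller instances have bounded dimension and can be decided by enumeration. Choose a rational $\kappa$ with $1/K\le\kappa^2\le2/K$, and set $A=\Pi+\kappa(I-\Pi)$ and $b=\frac1q\mathbf 1$. The condition number of $A^\top A$ is at most $K$, and

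$$\|Ax-b\|_2^2=\|\Pi x-b\|_2^2+\kappa^2\|(I-\Pi)x\|_2^2.$$

In the YES case, $\mathbf 1_S$ has objective value at most $2s/K$. A successful output then has value at most $s/(300C)+1\le s/(150C)$, and is a certificate. ∎

#### 5.2.3 Proofs of Theorem 4.4 and Corollary 4.5

We replace each feature by many copies and place the true coefficient on a random copy. The samples can then be simulated without knowing $S$.

*Proof* (of Theorem 4.4). Take an instance of Lemma 4.2 of dimension $p_0=qs$. Let $N=p_0^3$ and use the coordinates $[p_0]\times[N]$, so that $p=p_0^4$. Define $(B\theta)_i=\sum_{j=1}^N\theta_{i,j}$. Choose a rational $\beta>0$, of polynomial bit length, with

$$0.97\log p_0\le n\beta^2\le\log p_0.$$

Since $n\ge\log p$, we have $\beta\le1$. Set

$$a=\frac{\sigma\beta}{\kappa^2},\qquad\mathcal F=\kappa^2I+(1-\kappa^2)B^\top\Pi B,\qquad b=\frac{a(1-\kappa^2)}q\,\mathbf 1.$$

Then $\mathcal F\succeq\kappa^2I$, and its diagonal entries are at most $1$. The reduction gives the procedure $n$ independent samples $b+\sigma\varepsilon$, with $\varepsilon$ uniform on $\{\pm1\}^p$. Call their joint law $Q$. It then checks whether $B\tilde\theta/a$ is a certificate.

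Consider a YES instance. For $J\in[N]^S$, let $\theta^J=a\sum_{i\in S}e_{(i,J_i)}$. Let $D_J$ be the law of $b+\sigma\varepsilon$, where the signs are independent, with mean $\beta$ on the support of $\theta^J$ and mean zero elsewhere. The mean of $D_J$ is

$$b+\kappa^2\theta^J=\mathcal F\theta^J,$$

so its optimal parameter is $\theta^J$. By Hoeffding's lemma, $D_J$ is $\sigma$-sub-Gaussian. The map $B$ is an isometry on vectors supported on the support of $\theta^J$, so the corresponding block of $\mathcal F$ is at most $I$. Thus all the hypotheses hold.

Under $D_J^n$, with probability at least $2/3$, the output is $Cs$-sparse and

$$\Big\|\frac{\Pi B\tilde\theta}a-\frac1q\mathbf 1\Big\|_2^2\le\frac2{a^2}\|\tilde\theta-\theta^J\|_{\mathcal F}^2\le\frac{8s\log p_0}{1200\,C\,n\beta^2}<\frac s{144C}.$$

Since $B$ does not increase the number of nonzero entries, $B\tilde\theta/a$ is then a certificate. Being a certificate does not depend on $J$. So the same probability bound holds under the mixture $P=\mathbb E_JD_J^n$, with $J$ uniform.

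It remains to compare $P$ and $Q$, by the standard second moment method. The likelihood ratio of $D_J^n$ to $Q$ is $\prod_{l\le n}\prod_{i\in S}(1+\beta\varepsilon^{(l)}_{i,J_i})$. For independent uniform $J$ and $J'$,

$$1+\chi^2(P\|Q)=\mathbb E\,(1+\beta^2)^{n|\{i:J_i=J_i'\}|}\le\Big(1+\frac{e^{n\beta^2}}N\Big)^s\le e^{s/p_0^2}\le e^{1/144}.$$

The total variation distance is at most $\frac12\sqrt{\chi^2(P\|Q)}<0.05$. Hence the reduction finds a certificate with probability greater than $1/2$. ∎

*Proof* (of Corollary 4.5). The upper bounds follow from Proposition 3.1, the remark after it, and Markov's inequality. For samples, take $\lambda=8\sigma\sqrt{\log p/n}$, so that (4) fails with probability at most $2p^{-7}$. Theorems 4.1 and 4.4 give the lower bound of order $1/(C\kappa^4)$.

For the lower bound of order $1/\kappa^2$, take $\mathcal F=\kappa^2I$. In the deterministic case, $\hat T=0$ is compatible with both parameters $\pm\frac\lambda{2\kappa^2}\mathbf 1_S$, and no output has risk below $s\lambda^2/(4\kappa^2)$ for both. For samples, take $D=N(\kappa^2\theta^\star,\sigma^2I)$ and $p=s^2$. The Fisher risk is then $\kappa^{-2}$ times the squared error in estimating an $s$-sparse normal mean. In the worst case, that error is $\Omega(\sigma^2s\log(p/s)/n)$ with probability at least $1/2$ [17]. ∎

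#### 5.2.4 Proof of Theorem 4.7

We first turn samples from Assumption 4.6 into one block of a regression problem.

**Lemma 5.2.** (One Block) Let $s\le m\le M/2$, $M\le s^2$ and $\omega\in[0,1]$. Put $v=\frac s{s+1}+\omega^2s$, and suppose that

$$a^2\Big(\frac vm+\frac{4v^2}M\Big)\le1.\tag{7}$$

From $M$ samples, one can compute $W\in\mathbb R^{m\times p}$ and $y\in\mathbb R^m$ in polynomial time such that:

1. Under either law, the entries of $y$ are i.i.d. centered Gaussians of variance at least $a^2M/(4m^2)$.
2. Under the null law, $W$ and $y$ are independent.
3. Under the planted law, given $u$, the pair is within total variation distance $e^{-\Omega(s)}$ of the following model. The rows of $\sqrt m\,W$ are i.i.d. $N(0,\Sigma)$ with $\omega^2I\preceq\Sigma\preceq3I$, and $y=aWu+w$ with $w\sim N(0,I_m)$ independent of $W$.

*Proof.* Write the sample matrix as $(z,Z)$, with first column $z\in\mathbb R^M$. Put $\tau^2=M/(4m)$ and draw $\eta\sim N(0,\tau^2I_m)$. By chi-square concentration, $\frac{s+1}s\|\eta\|_2\le\|z\|_2$ except with probability $e^{-\Omega(s)}$.

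On this event, extend $\frac{s+1}s\eta$ to a vector in $\mathbb R^M$ of length $\|z\|_2$. Take a reflection that maps $z$ to this vector, and let $O$ consist of its first $m$ rows. Then $OO^\top=I$ and $Oz=\frac{s+1}s\eta$. Off the event, use any fixed $O$ with orthonormal rows. Output

$$W=\frac{OZ+\omega G'}{\sqrt m},\qquad y=\frac a{\sqrt m}\Big(1+\frac v{\tau^2}\Big)\eta+w'.$$

Here $G'$ is a fresh standard Gaussian matrix. The entries of $w'$ are fresh centered Gaussians of variance $1-a^2(v+v^2/\tau^2)/m$, which is nonnegative by (7).

The first claim is immediate. Under the null law, $OZ$ is standard Gaussian given $(z,\eta)$, which proves the second.

Under the planted law, Gaussian conditioning gives $Z=zu^\top/(s+1)+G$. The matrix $G$ is independent of $z$, and its rows are i.i.d. $N(0,\Gamma)$ with $\Gamma=I-uu^\top/(s+1)$. So $G''=OG+\omega G'$ has i.i.d. $N(0,\Gamma+\omega^2I)$ rows and is independent of $\eta$. On the event above, $W$ equals

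$$W^\circ=\frac1{\sqrt m}\Big(\frac{\eta u^\top}s+G''\Big).$$

It suffices to check the third claim for $(W^\circ,y)$. The row covariance is $\Sigma=\Gamma+\omega^2I+\tau^2uu^\top/s^2$, which satisfies the stated bounds because $\tau^2\le s/4$. Moreover,

$$y-aW^\circ u=\frac a{\sqrt m}\,r+w',\qquad\text{where } r=\frac v{\tau^2}\eta-G''u.$$

Since $(\Gamma+\omega^2I)u=\frac vsu$, the entries of $r$ are i.i.d. with variance $v+v^2/\tau^2$. The covariance of $r_j$ with row $j$ of $\sqrt m\,W^\circ$ is $\frac vsu-\frac vsu=0$, and $r_j$ is independent of the other rows. All these variables are jointly Gaussian, so $r$ is independent of $W^\circ$. The total noise variance is $1$ by the choice of $w'$. ∎

*Proof* (of Theorem 4.7). Suppose that such a procedure exists. Let

$$\xi=\min\Big\{\frac\epsilon3,\ \frac{g-h}2,\ \frac1{10}\Big\},\qquad M=\lfloor s^{2-\xi}\rfloor,\qquad a^2=\frac M{10(16\kappa)^4s^2}.$$

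Apply Lemma 5.2 to two disjoint batches of $M$ samples, with parameters

$$(m_1,\omega_1)=\big(k\lceil\log^2s\rceil,\ 0\big),\qquad(m_2,\omega_2)=\big(\lceil s^{7/4}\rceil,\ 16\kappa\big).$$

We check (7) for large $s$. In the first block, $v<1$ and $a^2=O(s^{2g-\xi})=o(s)$, so the left side tends to zero. In the second, $v=(1+o(1))(16\kappa)^2s$. Thus $4a^2v^2/M\to2/5$, while $a^2v/m_2=O(s^{g-3/4})\to0$.

Put $n=m_1+m_2$ and run the procedure on

$$X=\frac{\sqrt n}3\begin{pmatrix}W_1\\W_2\end{pmatrix},\qquad y=\begin{pmatrix}y_1\\y_2\end{pmatrix}.$$

Let $X_1$ be the first block of $X$. Accept if the output $\tilde\theta$ is $k$-sparse and $\|y_1-X_1\tilde\theta\|_2\le\frac12\|y_1\|_2$.

**The null case.** Acceptance requires the span of some $k$ columns of $X_1$ to capture $3/4$ of $\|y_1\|_2^2$. The vector $y_1$ is a spherical Gaussian independent of $X_1$, and $k=o(m_1)$. By chi-square concentration, any one span does so with probability $e^{-\Omega(m_1)}$. There are at most $p^k=e^{o(m_1)}$ spans, so the test accepts with probability $e^{-\Omega(m_1)}$.

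**The planted case.** Fix $u$. Up to total variation distance $o(1)$, we have $y=X\theta^\star+w$, where $\theta^\star=3au/\sqrt n$ and $w\sim N(0,I_n)$ is independent of $X$.

We show that $X$ is $(s,\kappa)$-regular with probability $1-o(1)$. By the Gaussian singular value bound [6], any fixed $2s$ columns of $W_i$ have operator norm at most $\sqrt3\,(1.1+\sqrt{2s/m_i})\le2$, except with probability $e^{-m_i/200}$. A union bound over $p^{2s}=e^{o(m_i)}$ sets gives $\|\delta\|_{\mathcal F}^2\le\frac89\|\delta\|_2^2$ for all $2s$-sparse $\delta$.

For the lower bound, [16, Theorem 1] states that, with probability $1-O(e^{-cm_2})$ for a universal $c>0$, every $\delta$ satisfies

$$\|W_2\delta\|_2\ge\frac14\|\Sigma^{1/2}\delta\|_2-9\sqrt{\frac{\max_j\Sigma_{jj}\,\log p}{m_2}}\ \|\delta\|_1.$$

The first term is at least $4\kappa\|\delta\|_2$. If $\|\delta\|_1\le4\sqrt s\,\|\delta\|_2$, the second is $O(s^{-3/8}\sqrt{\log s})\,\|\delta\|_2=o(\kappa)\|\delta\|_2$. Hence $\|\delta\|_{\mathcal F}\ge\frac13\|W_2\delta\|_2\ge\kappa\|\delta\|_2$, as required.

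With probability at least $2/3-o(1)$, the output is therefore $k$-sparse and all of the following hold:

$$\|X(\tilde\theta-\theta^\star)\|_2^2\le\frac{s^{2-\epsilon}}{k\kappa^4},\qquad\|w_1\|_2^2\le2m_1,\qquad\|y_1\|_2^2\ge\frac{a^2M}{8m_1}=\Omega\Big(\frac{s^{2-2\xi}}{k\kappa^4\log^2s}\Big).$$

Here $w_1$ is the noise in the first block. Relative to $\|y_1\|_2^2$, the first quantity is $O(s^{2\xi-\epsilon}\log^2s)=o(1)$, and the second is $O(s^{-2(g-h-\xi)}\log^4s)=o(1)$. By the triangle inequality, $\|y_1-X_1\tilde\theta\|_2=o(\|y_1\|_2)$, and the test accepts.

Finally, repeat the test $\lceil\log s\rceil$ times on fresh samples, and report "planted" if any run accepts. Given $u$, the runs are independent, so both error probabilities are $o(1)$. The number of samples used is $2M\lceil\log s\rceil\le s^{2-\xi/2}$ for large $s$. This contradicts Assumption 4.6. ∎
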